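\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\trv}[1]{\vec{\mathsf{#1}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{The Bit Cost of Summation from Parallel Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle, Bell, Gasc\'on and Nissim showed that $n$ users can sum in an abelian group of size $2^L$, with statistical security $2^{-\sigma}$, by each sending $O(1+(\sigma+L)/\log n)$ shares of $L$ bits through parallel shufflers. We determine how far the number of bits can be reduced in their model: one round, a common randomizer, exact output, and one fixed-length message per user for each of any number of shufflers. For every group, $n\ge2$ and $\sigma\ge7$, the optimal number of bits per user is, up to an additive constant,
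\[
L+\Theta\big(w\log(2+L/w)\big),\qquad w=1+\frac{\sigma}{\log n}+\frac Ln .
\]
For example, if $2^L$ and $2^\sigma$ are polynomial in $n$, security costs only $\Theta(\log L)$ bits more than sending the input itself. For fixed $n$, and $\sigma\to\infty$ with $\sigma=o(L)$, we also find the exact rate: the optimum is asymptotic to $L(n-1)/(n-H_n)$, where $H_n$ is the entropy of $\mathrm{Bin}(n,1/2)$. Our protocols come from the probabilistic method, and we do not claim that they are computationally efficient.
\end{abstract}

\section{Introduction}

In the summation protocol of Ishai et al.~\cite{ikos}, each of $n$ users holds an element of an abelian group of size $m=2^L$ and submits additive shares of it anonymously. Given enough shares, the server learns the total and almost nothing more. Balle et al.~\cite{bbgn,bbgn20} studied a parallel version, in which the $j$th shares have a shuffler of their own. They proved that about $2+(2\sigma+L)/\log(n/e)$ shares give statistical security $2^{-\sigma}$, so that a larger crowd needs fewer messages. Ghazi et al.~\cite{gmpv} independently obtained a bound of the same order for a single shuffler. They also showed that every protocol needs $\Omega(1+\sigma/\log(\sigma n)+L/\log n)$ messages.

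These results leave little room in the number of messages, but they do not determine the number of bits. Each share is as long as the input, so the analysis of \cite{bbgn} asks for at least $4L$ bits however large the crowd is, and for a number quadratic in $L$ when the crowd is fixed. The parallel model suggests that much less might do. A message in this model needs no label to say what role it plays, because the shuffler that delivers it already says so. Even one-bit messages are then useful. Can a large crowd make secure summation essentially as cheap as sending the inputs in the clear?

We show that it can, and we find the order of the remaining overhead. It equals, up to constants, the redundancy of the best binary code that carries $L$ bits and corrects $w=1+\sigma/\log n+L/n$ errors. Our protocol masks the input with $O(w)$ shares taken from small public tables and shuffles their indices. It then sends the masked input one bit per shuffler. We analyze this by weighting the random graph calculation of \cite{bbgn} by the size of the largest component, and we then show how security improves as the crowd grows while the protocol stays fixed. The matching lower bound holds for all protocols in the model, additive or not. For each fixed $n$ we also find the exact asymptotic cost per input bit.

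A one-bit shuffler is the same as a noiseless binary adder channel. Secure summation over such channels has been studied for two senders, for example by Vatedka et al.~\cite{vkt}, and for many senders by Hayashi~\cite{hayashi}. For uniform inputs in a vector space, Hayashi's achievable rate for binary signals tends to $1/2$ in the noiseless limit. Our rate equals $1/2$ for two users and tends to $1$ as $n$ grows, and it holds for all abelian groups and worst-case inputs. Gasc\'on et al.~\cite{gascon} improve the efficiency of shuffled additive shares under computational assumptions, whereas our results are unconditional.

\section{Preliminaries}

Throughout, $\G$ is an abelian group of size $m\ge2$, logarithms are to base $2$, and $L=\log m$. Random variables are written $\rv X,\rv Y,\dots$, and an arrow marks a tuple indexed by the users. For a signed measure $\rho$ we write $\|\rho\|$ for its $\ell_1$ norm, so the total variation distance between $\mu$ and $\nu$ is $\|\mu-\nu\|/2$. Convolution is denoted by $*$ and satisfies $\|\rho*\rho'\|\le\|\rho\|\|\rho'\|$. For bit strings $\alpha,y$ we put $\chi_\alpha(y)=(-1)^{\langle\alpha,y\rangle}$ and $\hat\rho(\alpha)=\sum_y\rho(y)\chi_\alpha(y)$.

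Let $H_n$ be the Shannon entropy of $\mathrm{Bin}(n,1/2)$, and define
\[
R_n=\frac{n-H_n}{n-1},\qquad \psi(w)=w\log(2+L/w).
\]
The function $\psi$ is increasing, and $\psi(aw)\le a\psi(w)$ for $a\ge1$. From $H_2=3/2$ and $3/2\le H_n\le\log(n+1)$ we get $1/2\le R_n<1$ for all $n\ge2$.

\section{Our results}

A \emph{parallel protocol} consists of lengths $b_0\ge0$ and $b_1,\dots,b_k\ge1$, together with a randomized map $\mathcal R:\G\to\prod_{j=0}^k\{0,1\}^{b_j}$. Every user applies $\mathcal R$ to their input with private coins. Message $0$ goes to the server in the clear, with its sender's identity. For each $j\in[k]$, the $j$th messages of the $n$ users arrive in an independent, uniformly random order. Everything the server receives is its \emph{view}, and we require that the view always determines the sum of the inputs. The \emph{cost} of the protocol is $B=\sum_jb_j$.

As in \cite{bbgn}, a protocol has \emph{worst-case security} $\sigma$ if the views on any two inputs with equal sums are within total variation distance $2^{-\sigma}$. Let $B^*=B^*(\G,n,\sigma)$ be the least cost of a parallel protocol with this property. Our main result determines the overhead $B^*-L$.

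\begin{theorem}[Optimal overhead]\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that for every $\G$, $n\ge2$ and $\sigma\ge7$,
\[
c_1\psi(w)-c_2\ \le\ B^*-L\ \le\ c_2\psi(w),\qquad\text{where } w=1+\frac{\sigma}{\log n}+\frac Ln .
\]
\end{theorem}

The upper bound comes from a protocol that needs only a lower bound on the size of the crowd.

\begin{theorem}[One protocol for all large crowds]\label{thm:protocol}
For every $\G$ and integer $d\ge1$ there is a parallel protocol of cost $L+O(\psi(d))$, with no clear message, that has worst-case security $d\log n$ for every $n\ge\max\{2,L/d\}$.
\end{theorem}

For a fixed crowd, Theorem~\ref{thm:main} says that the overhead is at least a constant fraction of $L$. The next theorem identifies the fraction.

\begin{theorem}[Exact rate]\label{thm:rate}
Fix $n\ge2$. Along any sequence of groups and security parameters with $\sigma\to\infty$ and $\sigma/L\to0$,
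\[
\frac{B^*}{L}\ \longrightarrow\ \frac1{R_n}=\frac{n-1}{n-H_n}.
\]
\end{theorem}

The limit is $2$ for two users, about $1.68$ for three, and about $1.0007$ for $n=10^4$. The following consequences are read off from Theorem~\ref{thm:main}.

\begin{corollary}
Let $L\to\infty$ and $\sigma\ge7$. Then $B^*=(1+o(1))L$ if and only if $n\to\infty$ and $\sigma=o(L\log n)$. If $L=O(n)$ and $\sigma=O(\log n)$, then $B^*=L+\Theta(\log L)$.
\end{corollary}

For comparison, take $L=n$ and $\sigma=O(\log n)$. The protocol of \cite{bbgn} then sends $\Theta(n^2/\log n)$ bits per user, while the optimum is $n+\Theta(\log n)$. Our protocols pay for this with more shufflers, at least $L$ of them, and we have not optimized the constants in Theorems~\ref{thm:main} and~\ref{thm:protocol}. The results are specific to the parallel model, since running these protocols on a single shuffler would require labelling the messages.

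\section{The proof}

Section~\ref{sec:outline} derives the three theorems from lemmas that are proved afterwards. Sections~\ref{sec:tables}--\ref{sec:rate} concern the constructions, and Section~\ref{sec:lower} contains the lower bounds.

Our constructions have the following form. There are $k$ \emph{columns}, one per shuffler. Column $j$ has an alphabet $\Sigma_j=\F_2^{b_j}$ of size $q_j$ and a public \emph{table} $\phi_j:\Sigma_j\to\G$. For $y\in\prod_j\Sigma_j$ let $h(y)=\sum_j\phi_j(y_j)$. An \emph{additive protocol} assigns to each $x\in\G$ a distribution $\mu_x$ on $h^{-1}(x)$, from which a user with input $x$ draws their messages.

We identify a view with its tuple of $k$ histograms, and a tuple $y$ with the view of one user. The view on input $\vec x$ then has law $\mu_{\vec x}=\mu_{x_1}*\dots*\mu_{x_n}$. The map $h$ extends additively to views, where it returns $\sum_ix_i$. Put $\bar\mu=\frac1m\sum_x\mu_x$. The average of $\mu_{\vec x}$ over the inputs with sum $s$ is
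\[
J_{n,s}=m\,\one[h=s]\,\bar\mu^{*n}.
\]
We measure the leakage about all users, and about one user in a random crowd, by
\[
\eps(n)=\max_{\vec x\in\G^n}\big\|\mu_{\vec x}-J_{n,\sum_ix_i}\big\|,\qquad
\iota(n)=\max_{x\in\G}\big\|(\mu_x-\bar\mu)*\bar\mu^{*(n-1)}\big\| .
\]
If $\eps(n)\le2^{-\sigma}$, the protocol has worst-case security $\sigma$.

Some quantities depend only on the tables. Let $U$ be uniform on $\prod_j\Sigma_j$, and let $u_x=m\,\one[h=x]\,U$. A set $I$ of columns is \emph{$\eta$-flat} if, for $\rv Y\sim U$ and all $x\in\G$,
\[
\Big|m\,\Pr\Big[\sum_{j\in I}\phi_j(\rv Y_j)=x\Big]-1\Big|\le\eta .
\]
Finally, let $\rv Y_1,\dots,\rv Y_n\sim U$ be independent, let $\rv V$ be their view, and put $\rv Z_i=h(\rv Y_i)$. We write $\Delta(n)$ for the expected $\ell_1$ distance between the law of $\trv Z$ given $\rv V$ and the uniform law on the $m^{n-1}$ tuples with sum $h(\rv V)$.

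\subsection{Proof outline}\label{sec:outline}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
We first build a protocol for $n_0=\max\{2,\lceil L/d\rceil\}$ users. Let $A$ be a sufficiently large absolute integer constant, and put
\[
\kappa=Ad,\qquad t=24d,\qquad K=An_0^3,\qquad \ell=\lceil L+\log L\rceil+8 .
\]
Note that $\ell\le11L\le11dn_0$ and $2^\ell\ge256\,m\ln m$. Take $\ell$ binary \emph{data columns} and $2\kappa$ \emph{key columns}, the latter with alphabet size a power of two $q\in[2n_0^3,4n_0^3)$. Then $\sum_j(q_j-1)\le Kt$. For $\alpha\in\prod_j\Sigma_j$, let $|\alpha|$ be the number of columns in which $\alpha$ is nonzero. The number $N$ of tuples with $|\alpha|\le t$ satisfies
\[
N\le K^t\sum_\alpha K^{-|\alpha|}=K^t\prod_j\Big(1+\frac{q_j-1}K\Big)\le(eK)^t .
\]

Choose all table entries independently and uniformly. We claim that with positive probability:
\begin{enumerate}
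\item the set of data columns is $1$-flat;
\item every set that omits at most $2t$ columns is $\eta$-flat, for $\eta=N^2n_0^{-\kappa}$;
\item $\Delta(n_0)\le12n_0^{-\kappa/4}$.
\end{enumerate}
By Lemma~\ref{lem:flat} and Markov's inequality, the first property fails with probability at most $1/4$. So does the second, because it concerns at most $N^2$ sets, and in each the alphabet sizes have product at least $2^\ell q^{\kappa}$. Given the first, the third fails with probability at most $1/4$ by Lemma~\ref{lem:graph}, because $4+4\ell/n_0\le48d\le\kappa/2$. Fix tables with all three properties.

Lemma~\ref{lem:reweight} now gives distributions $\mu_x$ that are uniform on any $t$ columns and satisfy $|\mu_x-u_x|\le\theta u_x$, where
\[
\theta=2N\eta\le2(eAn_0^3)^{72d}\,n_0^{-Ad}\le n_0^{-\kappa/2}.
\]
Apply Lemma~\ref{lem:seed} with $\gamma=n_0^{-\kappa/5}/3$. It adds one column and yields a protocol with $\eps(n_0)\le n_0^{-\kappa/5}$. The total cost is $L+O(d\log n_0+\log(1+L))=L+O(\psi(d))$.

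It remains to consider larger crowds. Let $n_1$ be the least power of two that is at least $(2eK)^2$, so $n_1\le60A^2n_0^6$. For $n_0\le n\le n_1$ and large $A$, Lemma~\ref{lem:double}(a) gives
\[
\eps(n)\le2n_1n_0^{-Ad/5}\le n_1^{-3d}.
\]
For $n\ge n_1$, Lemma~\ref{lem:iota} gives $\iota(n)\le2n^{-6d}+(4\theta)^{n/2}\le3n^{-6d}$, and the added column preserves this bound. If $n\ge n_1$ and $\eps(n)\le n^{-3d}$, then by Lemma~\ref{lem:double}(b),
\[
\eps(2n)\le n^{-6d}+9n^{1-6d}\le(2n)^{-3d}.
\]
Hence $\eps(n)\le n^{-3d}$ for every power of two $n\ge n_1$. For any other $n>n_1$, Lemma~\ref{lem:double}(a) gives $\eps(n)\le2n(n/2)^{-3d}\le n^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:protocol} with $d=\lceil w\rceil$. For the lower bound, put $r=B^*-L\ge0$ and $v=\max\{1,\sigma/\log n,L/n\}$, so that $\psi(w)\le3\psi(v)$.

If $v=L/n$, then $\psi(v)\le2L\log(n)/n$, and Lemma~\ref{lem:count} gives $r\ge\psi(v)/24-2$. Assume from now on that $L<nv$.

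If $v\ge32$, then $v=\sigma/\log n$ and $\psi(v)\le v\log(2+n)\le2\sigma$. Also $\psi(v)\le32\psi(\lfloor v/16\rfloor)$. Lemma~\ref{lem:hamming} therefore gives $r\ge\psi(v)/128-2$.

If $v<32$, then $\psi(v)\le32\log(2+L)$. For $n\ge64$, Lemma~\ref{lem:span} gives $r\ge\log L-6$, which suffices. For $n<64$ we have $L<2048$, and the additive constant covers this case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The lower bound is in Lemma~\ref{lem:count}. For the upper bound, fix $\delta\in(0,1)$ and take $k=\lceil L/((1-\delta)^2R_n)\rceil$ binary columns. Since $2^k\ge m^{1+\delta}$, Lemmas~\ref{lem:flat} and~\ref{lem:rate} give tables for which the set of all columns is $2^{-\Omega(L)}$-flat and $\Delta(n)\le2^{-\Omega(L)}$. Lemma~\ref{lem:reweight} with $t=0$ gives distributions with $|\mu_x-u_x|\le2^{-\Omega(L)}u_x$. As $\sigma=o(L)$, Lemma~\ref{lem:seed} eventually applies with $\gamma=2^{-\sigma}/3$. Thus $B^*\le k+O(\sigma+\log L)$, and we let $\delta\to0$.
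\end{proof}

\subsection{From random tables to randomizers}\label{sec:tables}

We need every group element to have nearly the same number of encodings. The proof uses the potential function method of Guruswami et al.~\cite{ghsz}, in the form applied to linear hashing by Jaber et al.~\cite{jkz}.

\begin{lemma}\label{lem:flat}
Let the columns in $I$ have uniformly random tables, and suppose that $Q=\prod_{j\in I}q_j\ge m\ln m$. The least $\eta$ for which $I$ is $\eta$-flat has expectation at most $4\sqrt{m\ln m/Q}$.
\end{lemma}

\begin{proof}
Number the columns of $I$ as $1,2,\dots$ and put $Q_j=q_1\cdots q_j$. Let $N_j(x)$ count the tuples in the first $j$ columns whose table entries sum to $x$. For $|\lambda|\le1$ define
\[
\Phi_j=\frac1m\sum_x\exp\big(\lambda(N_j(x)-Q_j/m)\big).
\]
Since $N_0$ is the indicator of $0$, we have $\ln\Phi_0\le(e^\lambda-1-\lambda)/m\le\lambda^2/m$. Next, $N_j(x)=\sum_aN_{j-1}(x-\phi_j(a))$, and for fixed $x$ the $q_j$ arguments are independent and uniform. So $\Phi_j$ has expectation $\Phi_{j-1}^{q_j}$ given the earlier tables. By Jensen's inequality, $\Ex\ln\Phi_j\le q_j\Ex\ln\Phi_{j-1}$. It follows that
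\[
\Ex\max_x\lambda\big(N_{|I|}(x)-Q/m\big)\le\ln m+\lambda^2Q/m .
\]
Take $\lambda=\pm\sqrt{m\ln m/Q}$. Both maxima are nonnegative, so adding the two bounds and multiplying by $m/(Q|\lambda|)$ proves the lemma.
\end{proof}

The next lemma makes an encoding exactly uniform on any $t$ columns. This is in the spirit of Alon et al.~\cite{agm}, but our correction has to be multiplicative so that the support stays in $h^{-1}(x)$.

\begin{lemma}\label{lem:reweight}
Let $t\ge0$, $\mathcal A=\{\alpha:|\alpha|\le t\}$ and $N=|\mathcal A|$. Suppose that every set omitting at most $2t$ columns is $\eta$-flat, where $N\eta\le1/2$. Then there are distributions $\mu_x$ with $|\mu_x-u_x|\le2N\eta\,u_x$ pointwise and $\hat\mu_x(\alpha)=0$ for all nonzero $\alpha\in\mathcal A$.
\end{lemma}

\begin{proof}
For $|\alpha|\le2t$, conditioning on the columns where $\alpha$ is nonzero shows that $|\hat u_x(\alpha)-\one[\alpha=0]|\le\eta$. The matrix $M=(\hat u_x(\alpha+\beta))_{\alpha,\beta\in\mathcal A}$ is therefore within $N\eta$ of the identity in the $\ell_1$ operator norm. Hence $c=M^{-1}e_0$ exists and $\|c-e_0\|\le2N\eta\le1$. Put $\mu_x=u_x\sum_\beta c_\beta\chi_\beta$. This satisfies the pointwise bound, so it is nonnegative. The equation $Mc=e_0$ says that it has mass one and the required Fourier coefficients.
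\end{proof}

\subsection{Reduction to the largest component of a random graph}

Balle et al.\ bound a collision probability by $\Ex[m^{c-1}]$, where $c$ is the number of components of a graph generated by random permutations. We use their graph. Shuffling the data bit by bit replaces $m^{c-1}$ by $2^{c-1}(n/\lambda_1)^\ell$, where $\lambda_1$ is the size of the largest component. One isolated user now costs a factor of about $2e^{\ell/n}$ in place of $m$.

\begin{lemma}\label{lem:graph}
Let $n\ge2$, and fix tables for a $1$-flat set of $\ell$ binary data columns. Add $2\kappa$ key columns with alphabet size $q\ge2n^3$ and uniformly random tables, where $\kappa\ge3+4\ell/n$. Then
\[
\Ex\,\Delta(n)\le n^{(4+4\ell/n-\kappa)/2}+2n^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Call a key column \emph{simple} if its $n$ messages are distinct. Fewer than $\kappa$ key columns are simple with probability at most $4^\kappa(n^2/2q)^\kappa\le n^{-\kappa}$, which accounts for the second term. Otherwise, select the first $\kappa$ simple columns and add the unshuffled contents of all other key columns to the view. By convexity this can only increase the distance. Condition on the key part of this enlarged view.

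Let $\trv Y'$ be a conditionally independent copy of $\trv Y$ given the enlarged view, and put $\rv Z_i'=h(\rv Y_i')$. By Cauchy--Schwarz and Jensen, the expected distance is at most
\begin{equation}\label{eq:collision}
\sqrt{m^{n-1}\Pr[\trv Z=\trv Z']-1},
\end{equation}
where the probability includes the choice of key tables. The copy $\trv Y'$ arises by permuting each data column and each selected column uniformly and independently. Let $\pi_1,\dots,\pi_\kappa$ be the permutations of the selected columns. Consider the graph on $[n]$ with edges $\{i,\pi_j(i)\}$. Let its components have sizes $\lambda_1\ge\dots\ge\lambda_c$, let $S$ be the complement of a largest component, and put $s=|S|=n-\lambda_1$.

Fix these permutations. The keys contribute $\sum_j(g_{i,j}-g_{\pi_j(i),j})$ to $\rv Z_i-\rv Z_i'$, where the table entries $g_{i,j}$ are independent and uniform because the columns are simple. The vector of these contributions is uniform on the $m^{n-c}$ vectors that sum to zero on each component. Let $f\in\G^{c-1}$ list the total data contribution of each component inside $S$, and define $f'$ in the same way from $\trv Y'$. Then
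\[
\Pr[\trv Z=\trv Z'\mid\pi_1,\dots,\pi_\kappa]\le m^{c-n}\Pr[f=f'].
\]

Now $f$ is a function of the $s\ell$ data bits $\rv D_S$ of the users in $S$. By $1$-flatness, each of its values has at most $(2/m)^{c-1}2^{s\ell}$ preimages. Applying Cauchy--Schwarz within each preimage, conditionally on the view, gives
\[
\Pr[f=f']\le(2/m)^{c-1}\,2^{s\ell}\,\Pr[\rv D_S=\rv D_S'].
\]
The data columns are independent. For one uniform column $\rv y\in\{0,1\}^n$ and its image $\rv y'$ under a uniform permutation $\pi$, expanding in characters gives
\[
2^s\Pr[\rv y_S=\rv y'_S]=\sum_{T\subseteq S}\Pr[\pi(T)=T]=\sum_{i=0}^s\binom si\Big/\binom ni\le\sum_{i\ge0}(s/n)^i=\frac n{\lambda_1}.
\]
A uniform permutation preserves every block of a partition $P$ of $[n]$ with probability $p_P=\prod_i\lambda_i!/n!$. Connected graphs contribute at most $1$ to $m^{n-1}\Pr[\trv Z=\trv Z']$, so
\begin{equation}\label{eq:partitions}
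m^{n-1}\Pr[\trv Z=\trv Z']-1\le\sum_{P:\,c\ge2}p_P^{\kappa}\,2^{c-1}(n/\lambda_1)^\ell .
\end{equation}

For $c\ge2$ we use three estimates:
\[
p_P\le1/n,\qquad p_P\le2^{-s}\le2^{1-c},\qquad p_P\le(\lambda_1/n)^{n/4}.
\]
The first follows from $1/p_P\ge\binom n{\lambda_1}$. The second follows from $1/p_P=\prod_{i\ge2}\binom{\lambda_1+\dots+\lambda_i}{\lambda_i}\ge\prod_{i\ge2}\binom{2\lambda_i}{\lambda_i}$. For the third, put $z=\lambda_1/n$. If $z\le e^{-2}$, then $p_P\le\lambda_1^n/n!\le(ez)^n\le z^{n/2}$. Otherwise convexity gives $\ln(1/z)\le2(1-z)/(1-e^{-2})\le4(1-z)\ln2$, and so $p_P\le2^{-(1-z)n}\le z^{n/4}$.

At most $1/p_P$ partitions have the same block sizes as $P$, and at most $2^{s-1}$ lists of block sizes have a given $s$. Hence $\sum_{P:c\ge2}p_P^2\le\sum_{s=1}^{n-1}2^{s-1}2^{-s}\le n$. The right side of \eqref{eq:partitions} is therefore at most
\[
\sum_{P:\,c\ge2}p_P^{\kappa-1-4\ell/n}\le n\cdot n^{-(\kappa-3-4\ell/n)} .
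\]
Substituting into \eqref{eq:collision} completes the proof.
\end{proof}

\subsection{Reduction to random inputs with a short seed}

In \cite{bbgn} the inputs are randomized by one more full share, which would cost us $L$ bits. We sample that share from a small table, as in Newman's reduction of public randomness~\cite{newman}.

\begin{lemma}\label{lem:seed}
Suppose that an additive protocol satisfies $|\mu_x-u_x|\le\theta u_x$ for all $x$, and that $\Delta(n)+4n\theta\le\gamma$, where $n\ge2$ and $0<\gamma\le1$. Adding one column of $O(\log(n(1+L)/\gamma))$ bits gives an additive protocol with $\eps(n)\le3\gamma$, and does not increase the function $\iota$.
\end{lemma}

\begin{proof}
Put $u_{\vec x}=u_{x_1}*\dots*u_{x_n}$. The pair $(\trv Z,\rv V)$ takes the value $(\vec x,v)$ with probability $m^{-n}u_{\vec x}(v)$. Thus, for uniform $\trv X\in\G^n$, we have $\Ex\|u_{\trv X}\|=1$, and $\Delta(n)$ is the expected distance of $u_{\trv X}$ from its average over the inputs with the same sum. Since $n\theta\le1$, we also have $|\mu_{\vec x}-u_{\vec x}|\le2n\theta u_{\vec x}$. The function $F(\vec x)=\|\mu_{\vec x}-J_{n,\sum_ix_i}\|\in[0,2]$ therefore satisfies $\Ex F(\trv X)\le\Delta(n)+4n\theta\le\gamma$.

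Let $T$ be the least power of two that is at least $4n^2(1+L)/\gamma^2$, and let $\phi:[T]\to\G$ be a uniformly random table. A user with input $x$ picks a uniform seed $a\in[T]$, sends it in the new column, and draws the other messages from $\mu_{x-\phi(a)}$. Conditioning on all the seeds shows that $\iota$ does not increase. It also shows that the new value of $F(\vec x)$ is at most
\[
\Ex_{a_1,\dots,a_n}F\big(x_1-\phi(a_1),\dots,x_n-\phi(a_n)\big).
\]
Tuples with a repeated seed contribute at most $n^2/T\le\gamma$. The average over tuples of distinct seeds is a $U$-statistic of order $n$ in the $T$ independent entries of $\phi$, with kernel in $[0,2]$ and mean at most $\gamma$. By Hoeffding's inequality for such statistics \cite[Section 5a]{hoeffding}, it exceeds $2\gamma$ with probability at most $\exp(-\lfloor T/n\rfloor\gamma^2/2)<m^{-n}$. Some table therefore works for all $\vec x$ at once.
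\end{proof}

\subsection{Understanding larger crowds}

Exact uniformity on $t$ columns hides a single user increasingly well as the crowd grows.

\begin{lemma}\label{lem:iota}
Let $t,K\ge1$ and $\theta\le1$. Suppose that $\sum_j(q_j-1)\le Kt$ and that, for all $x$, we have $|\mu_x-u_x|\le\theta u_x$ and $\hat\mu_x(\alpha)=0$ whenever $1\le|\alpha|\le t$. Then for $n\ge2K$,
\[
\iota(n)\le2(2eK/n)^{t/2}+(4\theta)^{n/2}.
\]
\end{lemma}

\begin{proof}
The measures $u_x$ average to $U$, so $\bar\mu=(1-\theta)U+\theta\nu$ for some distribution $\nu$. Expand $\bar\mu^{*(n-1)}$ accordingly. The terms with at least $n/2$ factors $\nu$ have total weight at most $2^{n-1}\theta^{n/2}$, and they contribute at most $(4\theta)^{n/2}$. Every other term contains a factor $U^{*(s-1)}$ with $s\ge n/2$.

Let $\rv V$ be the view of $s$ independent tuples $\rv Y_i\sim U$. The density of $(\mu_x-U)*U^{*(s-1)}$ with respect to $U^{*s}$ is
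\[
\sum_{|\alpha|>t}\hat\mu_x(\alpha)\,\Ex[\chi_\alpha(\rv Y_1)\mid\rv V]
=\sum_{|\alpha|>t}\hat\mu_x(\alpha)\prod_j\Big(\frac1s\sum_{i=1}^s\chi_{\alpha_j}(\rv Y_{i,j})\Big).
\]
The products are orthogonal and have second moments $s^{-|\alpha|}$. As $|\hat\mu_x(\alpha)|\le1$,
\[
\|(\mu_x-U)*U^{*(s-1)}\|^2\le\sum_{|\alpha|>t}(2/n)^{|\alpha|}\le(2K/n)^t\sum_\alpha K^{-|\alpha|}\le(2eK/n)^t .
\]
The same bound holds with $\bar\mu$ in place of $\mu_x$, and the triangle inequality finishes the proof.
\end{proof}

To pass from one user to all users we double the crowd. The argument adapts the convolution method used for rates in the central limit theorem~\cite{bergstrom}.

\begin{lemma}\label{lem:double}
Every additive protocol satisfies:
\begin{enumerate}
\item[(a)] $\eps(n)\le2n\,\eps(n')$ for $2\le n'\le n$;
\item[(b)] $\eps(2n)\le\eps(n)^2+3n\,\iota(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
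(a) Two inputs with equal sums are joined by at most $n-1$ steps, each changing two coordinates and preserving their sum. Each step takes place within some set of $n'$ users, so it moves the law of the view by at most $2\eps(n')$. Now average over one of the two inputs.

(b) Since $h$ is uniform under $\bar\mu$, every signed measure $\rho$ on views satisfies $\|m\,\one[h=s](\rho*\bar\mu)\|\le\|\rho\|$. Indeed, equality holds for point masses. For $i\ge n$ we have
\[
\mu_x*J_{i,s}-J_{i+1,s+x}=m\,\one[h=s+x]\,\big((\mu_x-\bar\mu)*\bar\mu^{*i}\big),
\]
which therefore has norm at most $\iota(i)\le\iota(n)$. Adding $n$ users one at a time gives
\begin{equation}\label{eq:absorb}
\big\|\mu_{\vec x}*J_{n,s}-J_{2n,s+\sum_ix_i}\big\|\le n\,\iota(n)\qquad\text{for all }\vec x\in\G^n,\ s\in\G .
\end{equation}
Split an input of length $2n$ into halves with sums $s,s'$ and view laws $\nu,\nu'$. With $J=J_{n,s}$ and $J'=J_{n,s'}$,
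\[
\nu*\nu'=(\nu-J)*(\nu'-J')+\nu*J'+J*\nu'-J*J'.
\]
The first term has norm at most $\eps(n)^2$. By \eqref{eq:absorb} and averaging, each of $\nu*J'$, $J*\nu'$ and $J*J'$ is within $n\iota(n)$ of $J_{2n,s+s'}$.
\end{proof}

\subsection{Understanding a fixed crowd}\label{sec:rate}

To reach the exact rate we use only binary columns. Each such column hides $n-H_n$ bits, and we must show that none of this entropy is wasted. Sublattices now play the role that graph components played above. Let $\Lambda=\{v\in\Z^n:\sum_iv_i=0\}$. For a subgroup $\Gamma\le\Lambda$, let $g(\Gamma)$ be the least number of generators of $\Lambda/\Gamma$.

\begin{lemma}\label{lem:entropy}
Let $\rv y$ be uniform on $\{0,1\}^n$, with Hamming weight $\rv w$. For every $\Gamma\le\Lambda$, the coset $\rv y+\Gamma$ has conditional entropy $H(\rv y+\Gamma\mid\rv w)\ge R_n\,g(\Gamma)$.
\end{lemma}

\begin{proof}
By the structure theorem for finitely generated abelian groups, there is a prime $p$ for which $\Lambda/(\Gamma+p\Lambda)$ has dimension $g(\Gamma)$ over $\F_p$. For a subspace $E\le\F_p^n$ containing the all-ones vector $\one$, put
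\[
\rv y_E=(\langle a,\rv y\rangle\bmod p)_{a\in E},\qquad f(E)=H(\rv y_E\mid\rv w)-R_n(\dim E-1).
\]
The annihilator of $\Gamma$ modulo $p$ is such a subspace. It has dimension $g(\Gamma)+1$, and for this subspace $\rv y+\Gamma$ determines $\rv y_E$. So it suffices to prove that $f\ge0$.

Submodularity of entropy gives $f(E+E')+f(E\cap E')\le f(E)+f(E')$. The sum of all minimizers of $f$ is therefore a minimizer, and it is invariant under permutations of the coordinates. If an invariant subspace contains a nonconstant vector, then subtracting a transposed copy shows that it contains some $e_i-e_j$, and hence the whole sum-zero hyperplane. This leaves three cases.

For $E=\langle\one\rangle$ and $E=\F_p^n$ we have $f(E)=0$. If $E$ is the sum-zero hyperplane, then $\rv y_E$ determines $\rv y$ modulo $p$ up to a multiple of $\one$. The difference of two distinct binary vectors of equal weight has both an entry $1$ and an entry $-1$. It is constant modulo $p$ only if $p=2$ and the vectors are complementary. Thus $H(\rv y\mid\rv y_E,\rv w)\le\Pr[\rv w=n/2]\le1/2$, and
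\[
f(E)\ge(n-1)R_n-\tfrac12-(n-2)R_n\ge0 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rate}
Fix $n\ge2$ and $\delta\in(0,1)$. For $k=\lceil L/((1-\delta)^2R_n)\rceil$ binary columns with uniformly random tables, $\Ex\,\Delta(n)\le2^{-\Omega(L)}$ as $L\to\infty$. The implied constants depend only on $n$ and $\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the finite family of proper subgroups of $\Lambda$ generated by vectors in $\{-1,0,1\}^n$. For $y\in\{0,1\}^n$, let $p_\Gamma(y)$ be the probability that a uniform rearrangement of $y$ lies in $y+\Gamma$. Write $\rv Y^{(j)}$ for the $j$th column of $\trv Y$. The variables $-\log p_\Gamma(\rv Y^{(j)})$ are independent, lie in $[0,n]$, and have mean $H(\rv y+\Gamma\mid\rv w)$. Call $\trv Y$ \emph{typical} if
\[
\prod_jp_\Gamma(\rv Y^{(j)})\le m^{-g(\Gamma)/(1-\delta)}\qquad\text{for all }\Gamma\in\mathcal L .
\]
By Lemma~\ref{lem:entropy} and Hoeffding's inequality, $\trv Y$ is atypical with probability $\beta\le2^{-\Omega(L)}$.

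Let $\trv Y'$ be a conditionally independent copy of $\trv Y$ given the view. Let $\Gamma\le\Lambda$ be generated by the differences $\rv Y^{(j)}-\rv Y'^{(j)}$. Over the choice of tables,
\[
\trv Z-\trv Z'=\sum_j\big(\phi_j(1)-\phi_j(0)\big)\big(\rv Y^{(j)}-\rv Y'^{(j)}\big)
\]
is uniform on the image of $\G\otimes\Gamma$ in $\G\otimes\Lambda$, the sum-zero subgroup of $\G^n$. This image has index $|\G\otimes(\Lambda/\Gamma)|\le m^{g(\Gamma)}$. Given $\trv Y$, a particular $\Gamma$ occurs with probability at most $\prod_jp_\Gamma(\rv Y^{(j)})$. Hence
\[
m^{n-1}\Pr[\trv Z=\trv Z',\ \trv Y\text{ typical}]\le1+\sum_{\Gamma\in\mathcal L}m^{g(\Gamma)-g(\Gamma)/(1-\delta)}\le1+|\mathcal L|m^{-\delta}.
\]

Let $P_v(\vec z)=\Pr[\trv Z=\vec z,\ \trv Y\text{ typical}\mid\rv V=v]$. By Cauchy--Schwarz, the squared $\ell_1$ distance from $P_v$ to the uniform law on the tuples with sum $h(v)$ is at most $m^{n-1}\sum_{\vec z}P_v(\vec z)^2-2\|P_v\|+1$. Averaging and restoring the atypical mass gives $\Ex\,\Delta(n)\le\beta+\sqrt{|\mathcal L|m^{-\delta}+2\beta}$.
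\end{proof}

\subsection{Lower bounds for arbitrary protocols}\label{sec:lower}

Fix any parallel protocol for $n\ge2$ users with worst-case security $\sigma$ and cost $B=L+r$. In this section $\mu_x$ is the law on $\{0,1\}^B$ of the concatenated messages of a user with input $x$, and $\bar\mu=\frac1m\sum_x\mu_x$. Because the view determines the sum, the $\mu_x$ have disjoint supports. Consequently $r\ge0$, the distribution $\bar\mu$ is pointwise at most $2^r$ times the uniform distribution, and some $\mu_{x^*}$ has support of size at most $2^r$.

Let $\rv W\in\Z^B$ be the coordinatewise sum of the users' strings. Its law is the convolution of their laws in $\Z^B$. Since $\rv W$ is a function of the view, two random inputs whose sums have the same distribution give laws of $\rv W$ within total variation distance $2^{-\sigma}$.

The first bound accounts for the term $L/n$. It refines the counting argument of \cite{gmpv}.

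\begin{lemma}\label{lem:count}
If $\sigma\ge7$, then $B\ge(1-2^{1-\sigma})(L-1)/R_n$ and $r\ge L\log(n)/(12n)-2$.
\end{lemma}

\begin{proof}
There are $C(W)=\prod_j\binom n{W_j}$ binary matrices with column sums $W$, so at most $C(W)$ inputs can produce $W$. Generate $\rv W$ from a uniform input, and draw a second input uniformly among those with the same sum. By security, the second input can produce $\rv W$ with probability at least $1-2^{-\sigma}$. Thus $\Ex\min\{1,C(\rv W)/m^{n-1}\}\ge1-2^{-\sigma}$. It follows that $C(\rv W)\ge m^{n-1}/2$ with probability at least $1-2^{1-\sigma}$, and so
\begin{equation}\label{eq:count}
\Pr\big[\log C(\rv W)\ge(n-1)(L-1)\big]\ge1-2^{1-\sigma}.
\end{equation}

Each $\rv W_j$ has law $\mathrm{Bin}(n,p_j)$ for some $p_j$. As a function of $p_j$, the expectation $\Ex\log\binom n{\rv W_j}$ is a Bernstein polynomial with a concave and symmetric coefficient sequence. It is therefore concave and symmetric, and its maximum is its value $n-H_n$ at $1/2$. So $\Ex\log C(\rv W)\le B(n-H_n)$. Together with \eqref{eq:count} and $C(\rv W)\ge1$, this proves the first claim.

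For the second claim it suffices to show that $B\ge(L-1)(1+\log(n)/(12n))$. If $n\le7$, this follows from the first claim, because $1/R_n\ge12/11$ and $\frac{63}{64}\cdot\frac{12}{11}>1.07$. If $n\ge8$, combine \eqref{eq:count} with $\binom ni\le2^n/\sqrt n$ to get
\[
B\ge(L-1)\frac{n-1}{n-\frac12\log n}\ge(L-1)\Big(1+\frac{\log n}{6n}\Big). \qedhere
\]
\end{proof}

For the term $\sigma/\log n$ we show that a few bits of one user's string say almost nothing about their input. Ghazi et al.~\cite{gmpv} also argue through small marginals. To cover all $n$ and $\sigma$, we need to lose only a factor $n^{O(1)}$ per bit.

We use the Mahler measure $M(P)$ of a polynomial, the geometric mean of $|P|$ on the unit torus. It is multiplicative and satisfies $|P(0)|\le M(P)$. If $P$ has degree at most one in each variable, then every coefficient of $P$ has absolute value at most $M(P)$ \cite{mahler}.

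\begin{lemma}\label{lem:mahler}
Let $\rho$ be a signed measure on $\{0,1\}^B$, and let $\nu$ be a distribution on $\{0,\dots,n-1\}^B$. If $\alpha\in\{0,1\}^B$ has $s$ nonzero bits, then $|\hat\rho(\alpha)|\le n^{4s}\|\rho*\nu\|$.
\end{lemma}

\begin{proof}
Put $P(\zeta)=\sum_y\rho(y)\prod_{j:\alpha_j=1}(1+\zeta_j/n)^{y_j}$, and define $Q$ from $\nu$ in the same way. Then $M(Q)\ge Q(0)=1$. The product $PQ$ is the corresponding polynomial of $\rho*\nu$, so $|PQ|\le e^s\|\rho*\nu\|$ on the unit torus. Hence $M(P)\le e^s\|\rho*\nu\|$. As $P$ has degree at most one in each variable,
\[
|\hat\rho(\alpha)|=|P(-2n,\dots,-2n)|\le(1+2n)^sM(P).
\]
Finally, $e(1+2n)\le n^4$ for $n\ge2$.
\end{proof}

\begin{lemma}\label{lem:hamming}
If $t=\lfloor\sigma/(16\log n)\rfloor\ge1$, then $r\ge\min\{\psi(t)/4,\ \sigma/2\}-2$.
\end{lemma}

\begin{proof}
Let $\rho=\mu_{x^*}-\bar\mu$. When the other $n-1$ inputs are uniform, the sum is uniform whatever the first input is. So $\|\rho*\bar\mu^{*(n-1)}\|\le2^{1-\sigma}$, and Lemma~\ref{lem:mahler} gives
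\begin{equation}\label{eq:lowdeg}
|\hat\rho(\alpha)|\le2^{1-\sigma/2}\qquad\text{whenever $\alpha$ has at most $2t$ nonzero bits.}
\end{equation}
If $B\le2t$, then Cauchy--Schwarz and Parseval give $\|\rho\|\le2^{t+1-\sigma/2}<1$. This contradicts $\|\rho\|=2(1-1/m)$, so $B>2t$.

Choose $y^*$ with $\mu_{x^*}(y^*)\ge2^{-r}$, and consider
\[
f(y)=\Big(\frac1B\sum_{j=1}^B(-1)^{y_j+y_j^*}\Big)^{2t}.
\]
This function is nonnegative and equals $1$ at $y^*$, so its mean under $\mu_{x^*}$ is at least $2^{-r}$. Its mean under the uniform distribution is at most $(2t-1)!!/B^t\le(t/B)^t$, so its mean under $\bar\mu$ is at most $2^r(t/B)^t$. It is also a combination of characters of degree at most $2t$ whose coefficients have total absolute value at most $1$. By \eqref{eq:lowdeg},
\[
2^{-r}\le2^r(t/B)^t+2^{1-\sigma/2}.
\]
Thus either $r\ge\sigma/2-2$ or $2r+1\ge t\log(B/t)$. In the second case, $(B/t)^2\ge2B/t\ge2+L/t$ gives $r\ge\psi(t)/4-1/2$.
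\end{proof}

The last bound accounts for the constant term in $w$.

\begin{lemma}\label{lem:span}
If $n\ge64$ and $\sigma\ge1$, then $r\ge\log L-6$.
\end{lemma}

\begin{proof}
Let $E\le\mathbb R^B$ be the span of the support of $\mu_{x^*}$, so $\dim E\le2^r$. If $n-1$ users hold $x^*$ and the last input is uniform, then $\rv W\in E+\{0,1\}^B$. By security, this event has probability at least $1/2$ when all inputs are uniform.

In the latter experiment, condition on the strings of all but $64$ users. The joint law of the remaining strings is at most $2^{64r}$ times the uniform law. Under the uniform law, their sum has independent coordinates, each taking any given value with probability at most $1/8$. On a translate of $E$, some $\dim E$ coordinates determine the others, so the sum lies in that translate with probability at most $8^{\dim E-B}$. A union bound over $2^B$ translates gives
\[
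\tfrac12\le2^B\cdot2^{64r}\cdot8^{2^r-B}.
\]
Therefore $2L\le2B\le1+64r+3\cdot2^r\le68\cdot2^r$, which proves the lemma.
\end{proof}

\end{document}
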